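# Logarithmic Redundancy for Lossless Compression via Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieffer, Flajolet and Yang compress a binary string of length $n=2^k$ by encoding its reduced ordered binary decision diagram (ROBDD). They bound the pointwise redundancy against $s$-state sources by $(16+4\log s+o(1))\,n/\log n$. For each fixed $s$, we encode the same diagram with redundancy at most
$$\tfrac d2\log\min\{n,\;Nk^{2s+9}\}+O_s(1),$$
where $d=s(2s-1)$ and $N$ is the size of the quasi-reduced diagram. The string is never expanded. For fixed $s$, encoding takes time polynomial in $N$, and decoding takes time $N\,\mathrm{poly}(k)$. For $s\ge2$, the order $\log N$ is optimal. A second code, independent of $s$, runs in time $N^{1+\varepsilon}\mathrm{poly}(k)$ and has redundancy $O(n^{1-\varepsilon/d})$ for every fixed $s$, where $0<\varepsilon<1/2$ is fixed. We also show that the best constant for the original code is exactly $10+2\log s$.

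## 1 Introduction

Let $n=2^k$ with $k\ge1$, and read a string $x\in\{0,1\}^n$ as the truth table of a Boolean function of $k$ variables. The ROBDD of this function [1] determines $x$, so a code for diagrams is also a code for strings. We write $N=N(x)$ for the number of nonterminal vertices of the quasi-reduced diagram, which is the size of the ROBDD to within a factor $O(k)$. Logarithms are to base two, and the decoder knows $k$. The *pointwise redundancy* of a code $c$ at $x$ against a source $\mu$ is $|c(x)|+\log\mu(x)$.

Kieffer, Flajolet and Yang [2] gave an ROBDD code $\sigma$ whose pointwise redundancy against any $s$-state source is at most $(16+4\log s+o(1))n/\log n$. Multilevel pattern matching [3] and structured grammar-based codes [4] also achieve the order $n/\log n$. We know of no smaller order for a code that transmits a diagram or a grammar. The later diagram encoder of [5] was evaluated experimentally. Mixture codes do attain redundancy $O(s^2\log n)$ [6, 7], but they operate on the expanded string. The algorithm in [7] takes time $n^{O(s^2)}$, which can be exponential in $N$.

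We prove the following, with $d=s(2s-1)$. All asymptotic statements are for fixed $s$.

- For each $s$, there is an ROBDD code with redundancy at most $\frac d2\log\min\{n,Nk^{2s+9}\}+O_s(1)$, encoding time $N^{1+d/2}k^{O_s(1)}$, and decoding time $N\,\mathrm{poly}(k,s)$ (Theorem 1). This has at most the order of the mixture bounds for every string, and smaller order whenever $N=n^{o(1)}$.
- For $0<\varepsilon<1/2$, one code running in time $N^{1+\varepsilon}\mathrm{poly}(k)$ has redundancy $O_{s,\varepsilon}(n^{1-\varepsilon/d})$ for every $s$. Against unifilar sources its redundancy is at most $\frac s2\log n+O_s(1)$ (Theorem 2).
- For $s\ge2$ and $4k\le K\le n$, every prefix code has redundancy at least $cs^2\log K-O_s(1)$ on some string with $N\le K$, where $c>0$ is absolute (Theorem 3). We do not determine the best coefficient of the logarithm.
- The maximal redundancy of $\sigma$, divided by $n/\log n$, has upper limit $10+2\log s$ and lower limit $5+\log s$ (Theorem 4). A change of encoder is therefore necessary for any gain in order.

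Several ingredients are known. We use two-part coding [10], the exclusion of impossible continuations as in PPM [8], and the evaluation of hidden Markov likelihoods by matrix products over a compressed string [9]. Describing a diagram through the edges outside a spanning tree appears in [5]. Our analysis uses a Fourier bound for bounded-width branching programs due to Steinke, Vadhan and Wan [11], which follows work of Brody–Verbin and Steinberger on the coin problem.

There are two main new steps. First, a diagram can be sent edge by edge at a total cost within $O(1)$ bits of the self-information of its string (Lemma 2). Second, the precision needed for the source parameters is governed by that self-information, and depends on $n$ only through a power of $\log n$ (Lemma 4).

## 2 ROBDD's and the Parsing of Data Strings

A *node of height $j$* is one of the $n/2^j$ aligned intervals of $2^j$ positions. Its *word* is the part of $x$ that it covers. The nodes form a complete binary tree.

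The distinct words of nodes of positive height, together with the terminals $0$ and $1$, are the *vertices* of the quasi-reduced diagram. Each nonterminal vertex points to its two halves. Bypassing the *squares*, that is, the vertices of the form $ww$, gives the ROBDD. If the ROBDD has $R$ nonterminal vertices, then
$$R\le N\le k(R+2),\qquad k\le N\le n-1 .$$
Either diagram can be converted to the other in time $N\,\mathrm{poly}(k)$, so we work with the quasi-reduced one. All running times refer to deterministic algorithms that convert between a diagram and its codeword.

*Definition 1.* A node of positive height is *new* if no node to its left has the same word. There are $N$ new nodes, and the parent of a new node is new. Hence exactly $N+1$ children of new nodes are not new, and these partition the positions. Their words, from left to right, are the *phrases* $w_1,\dots,w_{N+1}$ of $x$. We put $y_i=w_1\cdots w_i$.

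A depth-first search of the diagram lists the phrases as pointers to vertices. Conversely, these pointers determine the diagram. Push them on a stack in order, and whenever the top two entries have equal height, replace them by a newly created vertex pointing to both.

*Definition 2.* Let $y$ be a string with $|y|<n$, and let $[y]$ be the set of its extensions to length $n$.

- $J(y)$ is the largest $j\le k$ such that $2^j$ divides $|y|$.
- $D_0(y)=\{0,1\}$. For $j\ge1$, $D_j(y)$ is the set of words of height-$j$ nodes lying within $y$. The *candidates* after $y$ are the members of $D_0(y),\dots,D_{J(y)}(y)$.
- For a candidate $w$ of height $j$, put $F(y,w)=\{v:wv\in D_{j+1}(y)\}$ if $j<J(y)$, and $F(y,w)=\emptyset$ if $j=J(y)$.
- $C(y,w)=[yw]\setminus\bigcup_{v\in F(y,w)}[ywv]$.

Both halves of a member of $D_{j+1}(y)$ belong to $D_j(y)$. Thus $C(y,w)$ consists of the extensions of $y$ in which $w$ is the longest candidate that follows $y$. These sets partition $[y]$.

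For the given string $x$, put
$$F_i=F(y_{i-1},w_i),\qquad E_i=C(y_{i-1},w_i),$$
with $F_0=\emptyset$ and $E_0=\{0,1\}^n$. Let $A_i$ be the set of candidates after $y_{i-1}$ that are not in $F_{i-1}$. It is determined by $w_1,\dots,w_{i-1}$, and $|A_i|\le N+1\le n$.

*Example.* For $x=01000101$ we have $N=5$, and the phrases are $0,1,0,0,01,01$. The candidates after $y_2=01$ are $0$, $1$ and $01$. The choice $w_3=0$ gives $F_3=\{1\}$, so $A_4=\{0\}$ and the fourth phrase is forced.

**Lemma 1.** *For $1\le i\le N+1$, the following hold.*

*(a) The sets $C(y_{i-1},w)$, $w\in A_i$, partition $E_{i-1}$.*

*(b) We have $x\in E_i$ and $w_i\in A_i$. Moreover, $E_{N+1}=\{x\}$.*

*(c) At most $k$ consecutive sets $F_i$ are nonempty, and $F_{N+1}=\emptyset$.*

*Proof.* Suppose $F_i\ne\emptyset$, and let $j$ be the height of $w_i$. Then $|y_i|<n$ and $J(y_i)=j<J(y_{i-1})$, which proves (c). Each $v\in F_i$ is then a candidate of the greatest allowed height after $y_i$, so $C(y_i,v)=[y_iv]$. Deleting these sets from the partition of $[y_i]$ leaves a partition of $E_i$. If instead $F_i=\emptyset$, then $E_i=[y_i]$. This proves (a).

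The node of $w_i$ is not new, so $w_i$ is a candidate. Every larger node starting at the same position is one of its ancestors, and is therefore new. So $w_i$ is the longest matching candidate and $x\in E_i$. Since also $x\in E_{i-1}$, part (a) gives $w_i\in A_i$. Finally, $E_{N+1}\subseteq\{x\}$. ∎

## 3 Encoding Method

An *$s$-state model* $\theta$ assigns a probability $\theta(a,z,b)$ to emitting the letter $z$ and moving from state $a$ to state $b$. For each $a$, these $2s$ numbers sum to one and form a *row*. A model thus has $d=s(2s-1)$ parameters. An *$s$-state source* is a model together with an initial distribution. It is *unifilar* if $a$ and $z$ determine $b$.

Let $M(z)$ be the matrix $(\theta(a,z,b))_{a,b}$, extended multiplicatively to words. Put
$$P_\theta(u)=e_1M(u)\mathbf 1,\qquad P_s^*(u)=\max_\theta P_\theta(u),\qquad L_s(u)=-\log P_s^*(u).$$
By relabelling states, $P_s^*(x)$ is the largest probability that any $s$-state source gives to $x$. The largest pointwise redundancy of $c$ at $x$ is therefore $|c(x)|-L_s(x)$.

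Our codewords have a header naming a model and a body describing the phrases. We begin with the body.

**Lemma 2.** *Let $\theta$ have rational entries of at most $B$ bits, and suppose every state emits each letter with positive probability. There is a prefix code $\tau_\theta$ on $\{0,1\}^n$ with*
$$|\tau_\theta(x)|\le\min\{-\log P_\theta(x),\;3(N+1)\log(N+2)\}+O(1).$$
*The constant is absolute. Encoding and decoding take time $N\,\mathrm{poly}(k,s,B)$.*

*Proof.* Write $P=P_\theta$, $\phi=(2n)^{-3}$ and $\epsilon=\phi^{k+1}/n^2$. Below we compute, from the earlier phrases alone, weights satisfying
$$0<W_i(w)-\frac{P(C(y_{i-1},w))}{P(y_{i-1})}\le\epsilon\qquad(w\in A_i).\tag{1}$$
The phrase $w_i$ is arithmetically coded with the distribution
$$q_i(w)=\Bigl(1-\frac1{(i+1)^2}\Bigr)\frac{W_i(w)}{\sum_{v\in A_i}W_i(v)}+\frac1{(i+1)^2|A_i|}.$$
The decoder stops when the phrases have total length $n$.

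There are at most $n$ phrases, and $q_i(w)\ge(N+2)^{-3}\ge\phi$. An arithmetic coder [12] with $O(k)$-bit registers therefore retains at least a fraction $1-1/(2n)$ of the ideal interval at each step. It gives a prefix code of length at most $-\log\prod_iq_i(w_i)+O(1)$. The bound $3(N+1)\log(N+2)+O(1)$ follows at once.

For the other bound, put
$$p_i=\frac{P(E_i)}{P(E_{i-1})},\qquad c_i=\frac{P(E_i)}{P(y_i)},$$
so that $\prod_ip_i=P(x)$. Cut the indices into groups after each $i$ with $F_i=\emptyset$. By Lemma 1, a group $r+1,\dots,r'$ has at most $k+1$ members, and $E_r=[y_r]$. There are two cases.

- Suppose $c_i\ge\phi^{k+1}$ for all $r\le i<r'$. For $i$ in the group, (1) and Lemma 1(a) give $\sum_vW_i(v)\le(1+1/n)c_{i-1}$ and $W_i(w_i)\ge p_ic_{i-1}$. Hence $q_i(w_i)\ge(1-(i+1)^{-2})\,p_i/(1+1/n)$.
- Suppose $c_i<\phi^{k+1}$ for some such $i$. The product of the $p$'s over the group is $P(E_{r'})/P(y_r)\le c_i<\phi^{k+1}$. This is less than the product of the $q$'s over the group.

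Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we obtain $\prod_iq_i(w_i)\ge P(x)/(2e)$, as required.

We next compute the weights. Keep $M(w)$ for each vertex $w$, and $e_1M(y)$ for the current prefix $y$, in floating point with $p$-bit mantissas. This costs one matrix product per vertex and one per phrase. Only nonnegative numbers are added and multiplied, and each product represents at most $n$ letters. The relative errors are therefore $O(sn2^{-p})$. The exponents need $O(k+\log B)$ bits.

From these numbers, form $p$-bit fixed-point approximations $\hat\pi$ of $e_1M(y)/P(y)$ and $\hat m(w)$ of $M(w)\mathbf1$. With $y=y_{i-1}$, evaluate exactly
$$W_i(w)=\frac\epsilon2+\hat\pi\Bigl(\hat m(w)-\sum_{v\in F(y,w)}\hat m(wv)\Bigr).\tag{2}$$
A suitable $p=O(k^2+\log s)$ ensures (1).

Finally, the coder needs cumulative sums of $q_i$. Order the vertices by height and then by time of creation. Maintain the following balanced search trees with partial sums:

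- for each height, a tree over its vertices $w$, storing $1$, $\hat m(w)$, and the sum of $\hat m(wv)$ over the existing vertices $wv$ with left half $w$;
- for each vertex $w$, a tree over the right halves $v$ of those vertices $wv$, storing $1$ and $\hat m(v)$.

Creating a vertex causes three updates. A nonempty $F_{i-1}$ is the key set of the tree belonging to $w_{i-1}$. Its members have height $J(y)$, so the inner sum in (2) is empty for them. By linearity of (2), each cumulative sum of $q_i$ is obtained from $O(k)$ tree queries. The decoder finds $w_i$ by binary search. Each phrase thus costs $\mathrm{poly}(k,s,B)$ time. ∎

*Definition 3.* Let $m_0=2^{\lceil k/2\rceil}$, and let $m\le m_0$ be a power of two. We use three families of models.

- In $\mathcal A(s,m)$, each row is proportional to $(g_e^2)_e$, where $g_e\in\{1,\dots,m\}$ and $\max_eg_e=m$.
- In $\mathcal B(s,m)$, each row is proportional to $(g_e)_e$, where $\max_eg_e=1$. Each $g_e$ has the form $(1+i/m)2^{-j}$, with integers $0\le i<m$ and $0\le j\le\lceil\log(2sn)\rceil$.
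- In $\mathcal U(s)$, the model is unifilar, and the two letter probabilities at each state form a row of $\mathcal A(1,m_0)$. Here we set $m=m_0$.

A row is specified by the position of a largest entry and the values of the other entries. Hence $|\mathcal A(s,m)|\le(2s)^sm^d$ and $|\mathcal B(s,m)|=O_s((mk)^d)$. All these models satisfy the hypothesis of Lemma 2 with $B=O(k+\log s)$.

The header gives the family, the integers $s$ and $1+\log(m_0/m)$ in the Elias gamma code, and then the model. Its length is at most
$$\begin{cases}\frac d2\log n+O_s(1)&\text{for }\mathcal A(s,m_0),\\[2pt] d\log(mk)+2\log k+O_s(1)&\text{for }\mathcal A(s,m)\text{ and }\mathcal B(s,m),\\[2pt] \frac s2\log n+O_s(1)&\text{for }\mathcal U(s).\end{cases}\tag{3}$$
The header is followed by $\tau_\theta(x)$. The encoder tries every model in a list, which may depend on $x$, and outputs the shortest result. Any choice of lists yields a prefix code, and the decoder is the same for all choices.

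## 4 Performance Bound

An *ordered branching program of width $r$* reads $\xi_1,\dots,\xi_n\in\{\pm1\}$ in order. It starts in a fixed one of $r$ states, applies at step $i$ a map depending on $i$ and $\xi_i$, and outputs $0$ or $1$ according to its final state. We use the following result [11, Theorem 1.5 of the arXiv version]. If $f$ is computed by such a program with $r\ge2$, and $\xi$ is uniform, then
$$\sum_{i=1}^n\bigl|\mathbb E[\xi_if(\xi)]\bigr|=O_r(k^{r-2}).\tag{4}$$
Our first task is to turn (4) into a bound that remains useful for events of very small probability.

**Lemma 3.** *Let $S_0,\dots,S_n$ be a Markov chain on $r$ states, with fixed $S_0$ and transition matrices $T_1,\dots,T_n$. Let $h_n$ take values in $[0,1]$, and put $h_{i-1}=T_ih_i$ and $Y_i=h_i(S_i)$. If $g=Y_0>0$, then*
$$\mathbb E\sum_i|Y_i-Y_{i-1}|=O_r\bigl(k^{r-1}g\log(2n/g)\bigr).$$

Shorter chains are covered by padding with identity matrices.

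*Proof.* **Step (i).** For $r\ge2$, we first bound the left side by $O_r(k^{r-2})$. Let $\epsilon_i(a,b)$ be the sign of $h_i(b)-h_{i-1}(a)$, and put
$$\gamma_i(a,b)=\tfrac12\Bigl(\epsilon_i(a,b)-\sum_cT_i(a,c)\epsilon_i(a,c)\Bigr).$$
The matrices $T_i^{\pm}(a,b)=T_i(a,b)(1\pm\gamma_i(a,b))$ are stochastic. A stochastic matrix is an average of deterministic maps, and $h_n$ is an average of $0$–$1$ vectors. Hence
$$\Phi(\xi)=e_{S_0}T_1^{\xi_1}\cdots T_n^{\xi_n}h_n$$
is an average of width-$r$ programs, and so satisfies (4). Both $\gamma_i(S_{i-1},S_i)$ and $Y_i-Y_{i-1}$ have mean zero given $S_{i-1}$. Therefore
$$\mathbb E[\xi_i\Phi(\xi)]=\mathbb E[\gamma_i(S_{i-1},S_i)Y_i]=\tfrac12\mathbb E|Y_i-Y_{i-1}|,$$
which gives the bound.

**Step (ii).** Let functions $u_i$ take values in $[0,\frac12]$ and satisfy $u_{i-1}\ge T_iu_i$. Put
$$\Delta_i(a)=\sum_bT_i(a,b)\bigl(u_{i-1}(a)-u_i(b)\bigr)^+.$$
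Let $V^*$ be the largest expected future sum of the $\Delta_i(S_{i-1})$, over all starting times and states. We show that $V^*=O_r(k^{r-1})$.

Define $p_i(a)\in[0,\frac12]$ by
$$u_{i-1}(a)=p_i(a)+(1-p_i(a))(T_iu_i)(a).$$
Mark step $i$ with probability $p_i(S_{i-1})$, using fresh randomness. Let a copy of the chain follow the original until the first mark, and then enter a new absorbing state of value $1$. The values along the copy form a martingale on $r+1$ states. It starts at a value at most $\frac12$, so a mark occurs with probability at most $\frac12$.

The expected decrease of this martingale at step $i$ from state $a$ is at least $\Delta_i(a)/2$. By Step (i), the steps up to and including the first mark thus contribute $O_r(k^{r-1})$ to the expected sum of the $\Delta_i$. The later steps contribute at most $V^*/2$. So $V^*\le O_r(k^{r-1})+V^*/2$, as required.

**Step (iii).** The expected total variation of a martingale is twice its expected total decrease, so it suffices to bound the latter. For $\lambda>0$, apply Step (ii) to $u_i=\min(h_i,2\lambda)/(4\lambda)$. At a step with $\lambda<Y_{i-1}\le2\lambda$, the decrease of $Y$ is $4\lambda$ times that of $u_i(S_i)$. Such steps occur only after $Y$ has exceeded $\lambda$, an event of probability at most $g/\lambda$. Together they contribute at most $4gV^*$.

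Take $\lambda=2^jg/n$ for the integers $0\le j<\log(n/g)$. The remaining steps have $Y_{i-1}\le g/n$ and contribute at most $g$ in all. Summing proves the lemma. ∎

The next lemma shows that the likelihood is flat near its maximum. No mixing assumption is made.

**Lemma 4.** *For each $s$ there is a constant $C_s$ with the following property. Let $\theta$ have positive entries and satisfy $P_\theta(x)\ge P_s^*(x)/4$. Let $\theta'$ be a model with $|\theta'-\theta|\le\delta\theta$ entrywise, where $\delta>0$ and*
$$C_sk^{2s+1}(L_s(x)+1)\,\delta^2\le1 .$$
*Then $P_{\theta'}(x)\ge P_\theta(x)/(4e^2)$.*

*Proof.* Write $\theta'=\theta(1+\delta\gamma)$. Then $|\gamma|\le1$, and $\gamma$ has mean zero under each row of $\theta$. Put
$$\theta_t=\theta(1+t\gamma),\qquad \Lambda(t)=1-\ln P_{\theta_t}(x).$$
We first show, for every positive $\theta$ and every such $\gamma$, that
$$\Lambda''(0)\le O_s(k^{2s+1})\,\Lambda(0).\tag{5}$$

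Let $g=P_\theta(x)$ and $h_i=M(x_{i+1}\cdots x_n)\mathbf1$. Given the output $x$, the hidden states form a Markov chain whose transition probabilities are $\theta(a,x_i,b)h_i(b)/h_{i-1}(a)$. Call its law $Q$. Put $\gamma_i=\gamma(S_{i-1},x_i,S_i)$ and $Z=\sum_i\gamma_i$. Differentiating the sum over hidden paths gives
$$\Lambda''(0)=\mathbb E_Q\sum_i\gamma_i^2-\operatorname{Var}_QZ .$$

Let $\alpha_i(a)=\mathbb E_Q[\gamma_i\mid S_{i-1}=a]$, and define
$$Z_2=\sum_i\alpha_i(S_{i-1}),\qquad Z_1=Z-Z_2,\qquad V=\mathbb E_Q\sum_i|\alpha_i(S_{i-1})| .$$
The variable $Z_1$ is a sum of martingale differences bounded by $2$. Since $|\alpha_i|\le1$, its variance is at least $\mathbb E_Q\sum_i\gamma_i^2-V$. It follows that
$$\Lambda''(0)\le V+2\,|\mathbb E_QZ_1Z_2|.\tag{6}$$

To bound $V$, run the unconditioned source, and send it to an extra absorbing state as soon as its output departs from $x$. Set $h_i=0$ on that state, and let $Y_i$ be the resulting martingale, which starts at $g$. Because $\gamma$ has row means zero,
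$$h_{i-1}(a)\alpha_i(a)=\sum_{z,b}\theta(a,z,b)\gamma(a,z,b)\bigl(\mathbf 1\{z=x_i\}h_i(b)-h_{i-1}(a)\bigr).$$
The absolute value of the right side is at most the expectation of $|Y_i-Y_{i-1}|$ given state $a$ at time $i-1$. Also, $Q(S_{i-1}=a)$ is $h_{i-1}(a)/g$ times the probability that this chain is then at $a$. Lemma 3 with $r=s+1$ gives
$$V\le g^{-1}\,\mathbb E\sum_i|Y_i-Y_{i-1}|=O_s\bigl(k^s\log(2n/g)\bigr)=O_s(k^{s+1})\,\Lambda(0).\tag{7}$$

To bound the cross term, fix $j$ and $a$ with $p=Q(S_j=a)>0$, and consider the martingale $Y_i'=Q(S_j=a\mid S_i)$ for $i\le j$. Orthogonality of martingale differences and Lemma 3 with $r=s$ give
$$\bigl|\mathbb E_Q[Z_1\mathbf1\{S_j=a\}]\bigr|\le2\,\mathbb E_Q\sum_{i\le j}|Y_i'-Y_{i-1}'|=O_s\bigl(k^{s-1}p\log(2n/p)\bigr).$$
Here $p\log(2n/p)\le(2k+1)p+1/n$. Multiplying by $|\alpha_{j+1}(a)|$ and summing over $j$ and $a$ yields
$$|\mathbb E_QZ_1Z_2|=O_s\bigl(k^s(V+1)\bigr).$$
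With (6) and (7), this proves (5).

For $|t|\le\frac12$, apply (5) at $\theta_t$ in the direction $\gamma/(2(1+t\gamma))$. We obtain $\Lambda''(t)\le\kappa\Lambda(t)$ with $\kappa=O_s(k^{2s+1})$. Since $\Lambda(0)\le L_s(x)+3$, a large enough $C_s$ ensures that $\delta\le\frac12$ and $\kappa\delta^2\le\kappa\delta^2\Lambda(0)\le1$.

The function $\Psi(t)=\Lambda(t)+\Lambda(-t)$ satisfies $\Psi'(0)=0$ and $\Psi''\le\kappa\Psi$. Its maximum $\Psi^*$ on $[0,\delta]$ is thus at most $\Psi(0)+\kappa\delta^2\Psi^*/2$. Consequently
$$\Psi(\delta)\le(1+\kappa\delta^2)\Psi(0)\le2\Lambda(0)+2 .$$
As $\theta_{-\delta}$ is a model, the hypothesis on $P_\theta(x)$ gives $\Lambda(-\delta)\ge\Lambda(0)-\ln4$. Hence $\Lambda(\delta)\le\Lambda(0)+2+\ln4$. ∎

**Lemma 5.** *Let $x\in\{0,1\}^n$.*

*(a) Some $\theta'\in\mathcal A(s,m)$ satisfies $-\log P_{\theta'}(x)\le L_s(x)+O(sn/m^2)$.*

*(b) If $m^2\ge C_sk^{2s+1}(L_s(x)+1)$, then some $\theta'\in\mathcal B(s,m)$ satisfies $-\log P_{\theta'}(x)\le L_s(x)+O(1)$.*

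*Proof.* Let $\theta^*$ attain $P_s^*(x)$.

(a) Let $n_e$ be the expected number of uses of the transition $e$ under $\theta^*$, given the output $x$. Normalize these numbers within each row to get $f_e$, choosing unused rows arbitrarily. As in the Baum–Welch method, Jensen's inequality gives, for every positive $\theta'$,
$$\ln\frac{P_{\theta^*}(x)}{P_{\theta'}(x)}\le\sum_en_e\ln\frac{\theta_e^*}{\theta_e'}\le\sum_en_e\ln\frac{f_e}{\theta_e'} .$$
In each row take $c=m/\sqrt{\max_e f_e}$ and $g_e=\max(1,\lceil c\sqrt{f_e}\,\rceil)$. This defines $\theta'\in\mathcal A(s,m)$. Write $u_e=g_e/c=\sqrt{f_e}+\eta_e$, where $0\le\eta_e\le1/m$. Using $\ln t\le t-1$ and summing over one row,
$$\sum_ef_e\ln\frac{f_e}{\theta'_e}\le\sum_e\Bigl[2f_e\Bigl(\frac{\sqrt{f_e}}{u_e}-1\Bigr)+u_e^2-f_e\Bigr]=\sum_e\eta_e^2\Bigl(1+\frac{2\sqrt{f_e}}{u_e}\Bigr)\le\frac{6s}{m^2}.\tag{8}$$
The $n_e$ sum to $n$, which proves (a).

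(b) The model $\theta=(1-1/n)\theta^*+1/(2sn)$ satisfies $P_\theta(x)\ge(1-1/n)^nP_s^*(x)\ge P_s^*(x)/4$. Divide each row by its largest entry, round down to the values allowed in $\mathcal B(s,m)$, and normalize. Every entry of $\theta$ changes by a factor between $(1+1/m)^{-1}$ and $1+1/m$. Apply Lemma 4 with $\delta=1/m$. ∎

We can now prove the main theorem.

**Theorem 1.** *Fix $s\ge1$ and let $d=s(2s-1)$. For each $n=2^k$ there is a prefix code $\tau_s$ such that, for every $x\in\{0,1\}^n$ and every $s$-state source $\mu$,*
$$|\tau_s(x)|+\log\mu(x)\le\frac d2\log\min\{n,\;N(x)\,k^{2s+9}\}+O_s(1).$$
*The codeword is computed from the ROBDD in time $N^{1+d/2}k^{O_s(1)}$. The ROBDD is recovered from the codeword in time $N\,\mathrm{poly}(k,s)$.*

*Proof.* If $Nk^{2s+9}\ge n$, the encoder uses the list $\mathcal A(s,m_0)$. The bound follows from (3), Lemma 2 and Lemma 5(a).

Otherwise it uses $\mathcal B(s,m)$, where $m$ is the least power of two with $m^2\ge Nk^{2s+3}$. Then $m\le m_0$, and by (3) the header has length at most $\frac d2\log(Nk^{2s+9})+O_s(1)$. It remains to find a body of length at most $L_s(x)+O(1)$.

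If $L_s(x)\ge3(N+1)\log(N+2)$, Lemma 2 provides such a body for every model in the list. If not, then $L_s(x)+1=O(Nk)$, so Lemma 5(b) applies once $k$ exceeds a constant depending on $s$. Lemma 2 again provides the body. The finitely many strings with smaller $k$ are absorbed in $O_s(1)$.

In both cases the list has $O_s((Nk^{2s+9})^{d/2})$ members, so the running times follow from Lemma 2. ∎

The encoder of Theorem 1 depends on $s$. A shorter list gives one fast code for all $s$.

**Theorem 2.** *Fix a rational $\varepsilon$ with $0<\varepsilon<1/2$. There is a prefix code, independent of $s$, with encoding time $N^{1+\varepsilon}\mathrm{poly}(k)$ and decoding time $N\,\mathrm{poly}(k)$, that has the following property for every fixed $s$. Its maximal pointwise redundancy is $O_{s,\varepsilon}(n^{1-\varepsilon/d})$ against $s$-state sources, and at most $\frac s2\log n+O_s(1)$ against unifilar $s$-state sources.*

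*Proof.* The list has two parts.

First, for every $s$ with $s^{2s}\le k$, consider each of the $s^{2s}$ next-state tables. Count how often each state emits each letter along $x$, starting from state $1$. This is done from the bottom of the diagram upward, by storing the counts and the final state for every vertex and every starting state. Round the resulting frequencies as in (8), with $m=m_0$, and include the model of $\mathcal U(s)$ so obtained. By (8), its log-likelihood is within $O(1)$ of the best for that table. With (3) and Lemma 2, this proves the unifilar bound.

Second, for every $s\le k$, include $\mathcal A(s,m)$ for the largest power of two $m\le m_0$ with $(2s)^sm^d\le N^\varepsilon$, if there is one. The whole list has $N^\varepsilon\mathrm{poly}(k)$ members, which gives the running times.

Now fix $s$ and let $n$ be large. If $N\ge\sqrt n$, then $m=\Omega_s(n^{\varepsilon/(2d)})$, and Lemma 5(a) gives redundancy $O_{s,\varepsilon}(n^{1-\varepsilon/d})$. If $N<\sqrt n$, then Lemma 2, applied to the listed model of $\mathcal U(1)$, bounds the entire codeword by $O(k\sqrt n)=O_\varepsilon(n^{1-\varepsilon/d})$. ∎

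For a converse, we use the following known bound, in which $c_0>0$ is absolute:
$$\log\sum_{y\in\{0,1\}^t}P_r^*(y)\ge c_0r^2\log t-O_r(1).\tag{9}$$
For $r=1$ this is due to Shtarkov [13]. For $r\ge2$ it follows from [7, Theorem 1, Propositions 1 and 2, and (12)–(13)], since a binary hidden Markov process with $r$ hidden states is an $r$-state source.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $s\ge2$ and $4k\le K\le n$. For every prefix code $\tau$ on $\{0,1\}^n$, some $x$ with $N(x)\le K$ satisfies*
$$|\tau(x)|-L_s(x)\ge cs^2\log K-O_s(1).$$

*Proof.* Let $T=\lfloor K/4\rfloor$, and consider the distinct strings $x=y\,1\,0^{n-t}$ with $|y|=t-1$ and $T<t\le2T$. Each satisfies
$$N(x)\le\sum_{j=1}^k\bigl(\lceil t/2^j\rceil+1\bigr)\le t+2k\le K .$$
Modify a best $(s-1)$-state model for $y$ so that at each step, with probability $1/t$, it emits $1$ and enters a new state that emits zeros forever. This shows that $P_s^*(x)\ge P_{s-1}^*(y)/(et)$.

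By Kraft's inequality, the largest redundancy on these strings is at least $\log\sum_xP_s^*(x)$. Summing first over $y$ by (9), and then over $t$, bounds this below by $c_0(s-1)^2\log T-O_s(1)$. ∎

Since $N\ge k$, the bound of Theorem 1 is $O_s(\log K)$ on these diagrams. For $s\ge2$ it therefore has the optimal order throughout the range $4k\le K\le n$.

## 5 Performance of the Original Encoding Method

The code $\sigma$ of [2] is defined on strings whose two halves differ. We first express its length in our notation. For a list $u$ in which the word $w$ occurs $n_w$ times, put $H(u)=\sum_wn_w\log(|u|/n_w)$.

For $0\le j<k$, list both halves of every nonsquare vertex of height $j+1$. Let $\pi_j^1$ consist of the entries $w$ for which $ww$ is a vertex. Let $\tilde\pi_j^2$ consist of the other entries, with one copy of each distinct word removed. Then
$$|\sigma(x)|=2N+3R+2+\sum_{j<k}\bigl(\lceil H(\pi_j^1)\rceil+\lceil H(\tilde\pi_j^2)\rceil\bigr).\tag{10}$$
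To see this, note that the symbol $A_m^q$ of [2, Section 3] stands for the word of $A_m$ repeated $2^{q-1}$ times. In the length formula given there, the terms $|S_i|$ sum to $N+R$, and the terms $|\hat S_i|$ sum to $2R$. The terms $Q_i$ sum to $N+1$, since together they count each nonroot vertex of the quasi-reduced diagram once. One more bit identifies the terminals.

**Theorem 4.** *Fix $s\ge1$, and let $\rho_s(n)=(k/n)\max_x(|\sigma(x)|-L_s(x))$, where $x$ ranges over the strings of length $n=2^k$ whose halves differ. Then*
$$\limsup_{k\to\infty}\rho_s(n)=10+2\log s,\qquad\liminf_{k\to\infty}\rho_s(n)=5+\log s .$$

*Proof.* **Upper bounds.** We follow the entropy argument of [2], with exact counts. For a model attaining $P_s^*(x)$, let $\lambda(w)=\max_a(M(w)\mathbf1)_a$. Then $P_s^*(x)\le\prod_i\lambda(w_i)$. The sum of $\lambda$ over the words of a given length is at most $s$, so $H(u)\le\sum_{w\in u}\log(s/\lambda(w))$ for every list $u$ of such words.

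The entries of all the lists in (10) form a submultiset of the phrases. Indeed, among the children of new nodes that carry a word $w$, at most one fails to be a phrase. For $\tilde\pi_j^2$, one copy of $w$ has been removed. For $\pi_j^1$, the two children of the square $ww$ were never listed. Hence
$$|\sigma(x)|-L_s(x)\le(5+\log s)(N+1)+2k .$$

Let $\ell$ be the largest power of two not exceeding $k-2\log k$. Counting nodes longer than $\ell$ and words of length at most $\ell$ gives $N\le n/\ell+2^{\ell+1}$. Thus $\rho_s(n)\le(5+\log s)k/\ell+o(1)$. The ratio $k/\ell$ has upper limit $2$ and lower limit $1$, which gives both upper bounds.

**Lower bounds.** We show that whenever $k\to\infty$ along a sequence, with powers of two $\ell$ such that $k/\ell\to\omega\in[1,2)$,
$$\liminf\rho_s(n)\ge\omega(5+\log s).\tag{11}$$
This suffices, because every such $\omega$ occurs, and every unbounded sequence of values of $k$ has a subsequence of this kind.

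Take the source whose state increases by one modulo $s$ each time it emits $1$, and is otherwise unchanged. It emits $1$ with probability $\frac12+\epsilon$ in state $0$, and with probability $\frac12$ in the other states. Start it in its stationary law $\pi$. Let $\mu$ be the law of its output $X$, and let $h<1$ be its entropy rate. Write $\mathcal H$ for Shannon entropy. As $\epsilon\to0$, we have $h\to1$ and $\mathcal H(\pi)\to\log s$. Fix $\epsilon,\eta>0$ small enough that
$$h+\eta<\omega<2(h-\eta).$$
Below, $c$ and $C$ are positive constants that may depend on these choices.

The infinite output determines the initial state $a_0$ almost surely, through the frequency of ones in each residue class of the running count. Hence
$$\mathcal H(X_1^t)=ht+I(a_0;X_1^t)=ht+\mathcal H(\pi)-o(1).\tag{12}$$

Call $w\in\{0,1\}^\ell$ *typical* if $|-\log\mu(w)-h\ell|\le\eta\ell$. The atypical words have total probability $O(n^{-c})$. This follows from the Chernoff bound for finite Markov chains, applied to $-\log\mu(X_1^\ell\mid a_0)$. One passes to $\mu(w)$ by the inequality $\mu(w)\ge\pi_{a_0}\mu(w\mid a_0)$ and by Markov's inequality for $\mu(X_1^\ell)/\mu(X_1^\ell\mid a_0)$. With $m=n/\ell$, the number of typical words is at most $2^{(h+\eta)\ell}=O(mn^{-c})$.

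Call a node of length $2\ell$ *good* if its halves are typical, no other node has its word, and neither half $w$ has $ww$ as a vertex. Given any past, the next $\ell$ letters equal $w$ with probability at most $C\mu(w)$. This gives three estimates for a given node of length $2\ell$.

- It has typical halves and equals another given node with probability at most $C2^{-2(h-\eta)\ell}$.
- It has a typical half $w$, while another given node carries $ww$, with probability at most $C2^{-2(h-\eta)\ell}$.
- It is itself the square of a typical word with probability at most $C2^{-(h-\eta)\ell}$.

By a union bound, it is good with probability $1-O(n^{-c})$. Every node that begins with a good node is new and is not a square. There are $m-1$ nodes of length at least $2\ell$, so
$$\mathbb E[2N+3R]\ge5\,\mathbb ER\ge(5-o(1))m.\tag{13}$$

Let $U$ be the list of the words of all $m$ nodes of length $\ell$, and let $\nu$ be its empirical distribution. Geometric mixing of the state chain gives $\operatorname{Var}\nu(w)\le C\mu(w)/m$. Therefore
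$$\mathbb E\Bigl[\nu(w)\ln\frac{\nu(w)}{\mu(w)}\Bigr]\le\min\Bigl\{\frac{\operatorname{Var}\nu(w)}{\mu(w)},\ \mu(w)\ln\frac1{\mu(w)}\Bigr\}\le C\min\{1/m,\ \ell\mu(w)\}.$$
Use the first bound for typical words and the second for the rest. The sum over $w$ is $o(1)$, and so $\mathbb EH(U)=m(\mathcal H(X_1^\ell)-o(1))$.

The list $\tilde\pi^2_{\log\ell}$ is a submultiset of $U$. It contains the halves of all good nodes, apart from at most one copy of each typical word. It thus omits $O(mn^{-c})$ entries on average. Deleting one entry lowers $H$ by at most $\log(em)$. With (12), this yields
$$\mathbb EH(\tilde\pi^2_{\log\ell})\ge hn+m\mathcal H(\pi)-o(m).\tag{14}$$

By (12), $\mathbb E[-\log\mu(X_1^n)]\le hn+\log s$. Strings with equal halves have probability exponentially small in $n$, and all the quantities involved are $O(nk)$, so those strings may be discarded. Combining (10), (13) and (14), some string in the domain of $\sigma$ has redundancy at least $(5+\mathcal H(\pi)-o(1))m$. Since $m=(\omega+o(1))n/k$, letting $\epsilon\to0$ proves (11). ∎
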